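# Nearly Tight Communication Bounds for Providing Independent Renewable Predictions within a Virtual Power Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual power plant (VPP) must combine the renewable predictions of its $L$ subregions to schedule their consumers. Under an affine price, the predicted means suffice. Once the price curve has a breakpoint, the whole predictive distributions matter. This paper determines, up to logarithmic factors, how many bits must then be exchanged in the worst case. The setting is a single-period market with a fixed increasing piecewise linear price, private concave utilities, truthful messages and shared randomness. The outputs are independent and bounded, with otherwise arbitrary private distributions. Let $s=0$ if the price jumps and $s=1$ if it only has kinks. To lose at most $\epsilon$ of expected total surplus, a centralized scheme, in which each prediction is uploaded once, needs $\tilde\Theta(L\epsilon^{-1/(2+2s)})$ bits. A decentralized scheme needs $\tilde\Theta(L+L(L\epsilon)^{-1/(3+2s)})$ bits, and $L\epsilon$ becomes $L^2\epsilon$ if only the bits leaving the subregions are counted. Decentralization therefore saves a polynomial factor, and the saving grows with the VPP. We also show that learning the distribution of the total output to Lévy distance $\delta$ takes $\tilde\Theta(L+\sqrt L/\delta)$ bits, against $\tilde\Theta(L/\delta)$ with one upload.

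## Nomenclature

*A. Indices and Sets*

- $l,j$: subregions (SRs).
- $G$, $\xi$: cyclic grid of outputs, and a frequency on it.
- $\mathcal H$, $\Xi$: high frequencies, and frequencies admitted by the dictionary.

*B. Parameters*

- $W_l,\mu_l,S$: output of SR $l$, its distribution, and total output.
- $\varphi_l,\varphi$: characteristic functions of $W_l$ and $S$.
- $\lambda,\Lambda,s$: price, expected price, and order of the price curve.
- $n,M,m$: grid resolution, size of $G$, and $\lceil\log_2M\rceil$.

*C. Decision Variables*

- $D_l,x$: demand of SR $l$, and total demand.
- $k$: message budget per SR.
- $\tilde\varphi_l,\beta_l,F_l$: sketch from SR $l$, signal to it, and its correction.

## I. Introduction

A virtual power plant trades on behalf of consumers and renewable sources in different places [2]. Its consumers must choose their demands before the renewable outputs are known, so they need a prediction of the price. The data behind that prediction are held by different subregions.

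Chen, Li, Zhao and Wei [1] compared two ways of providing predictions. In their centralized scheme, predictions for every subregion reach every consumer. In their decentralized scheme, consumers use local predictions and exchange scalar signals with the VPP. They argued that the latter reduces communication and disclosure. They proved that it converges under a slope condition, and that its demand gap has zero mean and bounded variance. Their analysis keeps the market on one segment of the piecewise linear price curve, with identical consumers and affine policies.

This leaves the motivating question open: *how much communication does an efficient market need, and how much does decentralization save?* On one price segment, each SR can simply report its mean. The question becomes difficult when uncertainty can push the market across a capacity or congestion limit, since the expected price then depends on the convolution of all local distributions.

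Related bounds are known for other tasks. Deterministic low-dimensional convex optimization and resource allocation need a number of bits logarithmic in the accuracy [3], [4]. Quantiles of a *union* of $L$ data sets cost about $\sqrt L/\delta$ when $L\le\delta^{-2}$ [5]. Sums of independent integer variables can be learned from samples through their Fourier transforms [6]. None of these results covers a convolution of separately held distributions.

This paper answers the question for independent outputs in a single-period market. The main contributions are two-fold:

1) **Algorithm.** A decentralized algorithm is given for arbitrary bounded predictions, heterogeneous concave utilities and increasing piecewise linear prices. It needs no slope condition linking supply to demand. Its key step is a compression result for sums: after one short exchange, $L$ distributions can be described with total variance $1/(Lk)$, at every frequency that matters to their sum, using $\tilde O(Lk)$ bits. Plain sampling only guarantees a variance of order $1/k$ at this cost.

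2) **Limits.** Lower bounds are proved for every price curve in the class and for any number of rounds. They match the algorithm in both $L$ and the accuracy, up to logarithmic factors, and they separate centralized from decentralized provision.

The closest work is that of Gopalan, Meka, Raghavendra, Singhal and Wigderson [7]. For *two* parties holding the laws of $X$ and $Y$, they show that estimating $\Pr[X\ge Y]$ and $\mathbb E|X-Y|$ to error $\delta$ costs about $\delta^{-2/3}$ and $\delta^{-2/5}$ bits. These are our exponents at $L=2$ with $\epsilon=\delta^2$. We borrow their ideas of debiasing, of spectral protocols, and of an inner product as the hard instance. What is new is the sharp dependence on $L$, which is sublinear apart from the unavoidable term $L$, together with the compression result behind it and the bounds for market surplus. The compression proof uses Fourier level sets as in [8], and Bohr sets and dissociated sets as in [9]. One of its steps resembles the bounds used to sparsify Cayley graphs [10].

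Section II formulates the problem. Sections III and IV treat the centralized and decentralized schemes. Section V gives an example, and the proofs are in the Appendix.

## II. Problem Formulation

### A. System configuration and model setting

The VPP has $L\ge2$ SRs. The *prediction* of SR $l$ is the distribution $\mu_l$ of its output $W_l$. Its consumers have total demand $D_l$, measured from a baseline, and total utility $U_l(D_l)$. The price is $\lambda(x-S)$, where $x=\sum_lD_l$ and $S=\sum_lW_l$. We assume:

- **A1:** The $W_l$ are independent and lie in $[0,1]$. Only SR $l$ knows $\mu_l$.
- **A2:** The function $\lambda:\mathbb R\to\mathbb R$ is public, right-continuous and piecewise linear, with finitely many breakpoints. Its slopes lie in $[\alpha,\bar\alpha]$ with $\alpha>0$, and its jumps are upward.
- **A3:** Each $U_l$ is concave and $\bar uL$-Lipschitz on $[-\bar D,\bar D]$, and only SR $l$ knows it. The integer $\bar D$ and the ratio $\bar u/\bar D$ are sufficiently large constants depending on $\lambda$.

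Put $s=0$ if $\lambda$ has a jump, and $s=1$ if it is continuous but not affine. Unlike [1], we take the quality of the predictions as given.

**Definition 1.** With $C(y)=\int_0^y\lambda$, the *total surplus* of a schedule $D$ is
$$TS(D)=\sum_lU_l(D_l)-\mathbb E\,C\Big(\sum_lD_l-S\Big).$$
Its *loss* is $\max TS-TS(D)$.

Up to a term independent of $D$, this is the expected total surplus of [1]. The loss is that of the whole VPP, and is not divided by $L$.

### B. Communication: centralized vs decentralized

All parties share a free random string and follow the scheme truthfully. The VPP polls one SR at a time and receives a reply. Each message is a nonempty word in a prefix-free code fixed by the random string and the earlier messages on that link. An SR sees only its own link. At the end the VPP outputs the schedule.

***Decentralized scheme.*** Any reply may depend on the local prediction, so the prediction can be refined in response to the VPP's signals.

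***Centralized scheme.*** Each SR starts with one upload that depends only on $\mu_l$ and the random string. Its later replies may depend on $U_l$, but not on $\mu_l$.

**Definition 2.** The *traffic* of a scheme is the worst-case total number of bits in both directions. Its *uplink* counts only the bits sent by the SRs. We write $B^{cen},B^{dis}$ for the least traffic, and $B_\uparrow^{cen},B_\uparrow^{dis}$ for the least uplink, that guarantee expected loss at most $\epsilon$ for all data satisfying A1 and A3.

The uplink bounds the amount of information disclosed to the VPP, although it is not a formal privacy guarantee. Throughout, $\epsilon\le\epsilon_0$. The constant $\epsilon_0$ and all hidden constants depend only on $\lambda,\bar D,\bar u$. A tilde hides powers of $\log(L/\epsilon)$.

### C. Prediction of the price

For the upper bounds, let $n=\lceil c_1L^2/\epsilon\rceil$ with $c_1$ a large constant. Round each $W_l$ down to the grid $\frac1n\mathbb Z$ and restrict demands to this grid. Put
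$$R=(\bar D+1)L,\qquad G=\tfrac1n\mathbb Z\,/\,4R\,\mathbb Z,\qquad M=|G|=4Rn .$$
The expected price is $\Lambda(x)=\mathbb E\lambda(x-S)$, for grid points $x\in[-L\bar D,L\bar D]$.

**Lemma 1.** Suppose the VPP can query a random function that, with probability at least $1-1/M$, is within $\delta$ of $\Lambda$ at every such point. Then $O(m)$ queries and $\tilde O(L)$ further bits give expected loss at most $\delta^2/\alpha+\epsilon/2$. The further replies do not use the predictions.

The frequencies are $\xi=\pi\nu/(2R)$ for integers $-M/2<\nu\le M/2$. Write
$$\chi_\xi(y)=e^{-\mathrm i\xi y},\qquad \varphi_l(\xi)=\mathbb E\chi_\xi(W_l),\qquad \varphi=\prod_l\varphi_l .$$
Fix an integer $1\le k\le n$, and let $\mathcal H=\{\xi:|\xi|>k\}$.

**Lemma 2.** There are public coefficients $a(\xi)=O(L)$ such that, with $a_x(\xi)=a(\xi)e^{\mathrm i\xi x}$,
$$\Lambda(x)=\sum_\xi a_x(\xi)\varphi(\xi),\qquad A:=\sum_{\xi\in\mathcal H}|a(\xi)|=O(mk^{-s}).$$
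Moreover, a message of $O(km^2)$ bits, called the *local moments*, determines $\varphi_l$ outside $\mathcal H$ to within any fixed negative power of $M$.

Lemmas 1 and 2 are proved in Appendices A and B. If $\lambda$ is affine, the means determine $\Lambda$, and all four costs are $\tilde\Theta(L)$ by Lemma 1 and Appendix E. From now on $\lambda$ is not affine.

## III. Centralized Scheme with One Upload

Use the shared string to draw $k$ independent *probes* $\xi_1,\dots,\xi_k$ from $\mathcal H$ with probabilities $|a(\xi)|/A$. Every SR reports its local moments and the values $\varphi_l(\xi_i)$. Given a surrogate $T$ for $\varphi$, define
$$\hat\Lambda(x)=\operatorname{Re}\Big[\sum_{\xi\notin\mathcal H}a_x\varphi+\sum_{\xi\in\mathcal H}a_xT+\frac Ak\sum_{i=1}^k\frac{a_x(\xi_i)}{|a(\xi_i)|}(\varphi-T)(\xi_i)\Big].\tag{1}$$
If $A=0$, the last two sums are omitted.

**Proposition 1.** If $T$ is independent of the probes, then
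$$\mathbb E\big(\hat\Lambda(x)-\Lambda(x)\big)^2\le\frac{A^2}{k}\max_{\xi\in\mathcal H}\mathbb E|T(\xi)-\varphi(\xi)|^2 .$$

The proof is in Appendix B. In the centralized scheme each SR also uploads $k$ independent scenarios of its output. Adding them across SRs gives $k$ scenarios of $S$. Their empirical characteristic function is a surrogate with $\mathbb E|T-\varphi|^2\le1/k$. Up to logarithmic factors, no centralized scheme does better.

**Theorem 1.** Under A1–A3, both $B^{cen}$ and $B_\uparrow^{cen}$ are
$$\tilde\Theta\big(L\,\epsilon^{-1/(2+2s)}\big).$$

The upper bound is proved in Appendix D and the lower bound in Appendix F. The lower bound reflects that an SR cannot know whether the other SRs will smooth out the details of its prediction.

## IV. Decentralized Scheme with a Shared Dictionary

### A. Mechanism description

The decentralized scheme first tells each SR which of its details matter to the sum. It does so through a *dictionary*, a list of $O(m^2)$ elements of $G$ that also defines a set $\Xi$ of frequencies.

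**Algorithm 1 (Decentralized provision).** Steps 1–3 are run $O(m)$ times independently.

**Step 1:** SR $l$ sends its local moments, its probe values, and the difference $Y_l$ of two independent scenarios of $W_l$.

**Step 2:** The VPP builds the dictionary from $Y_1,\dots,Y_L$ and sends it to every SR. SR $l$ replies with a sketch $\tilde\varphi_l$ and with $k$ fresh scenarios $w_{l1},\dots,w_{lk}$.

**Step 3:** The VPP sends SR $l$ the signal $\beta_l=(\beta_{l1},\dots,\beta_{lk})$, where $\beta_{li}=\sum_{j\ne l}w_{ji}$. Both sides put $g_l(\xi)=\frac1k\sum_i\chi_\xi(\beta_{li})$.

**Step 4:** The VPP announces a trial demand $x$. For each run, SR $l$ returns the number
$$F_l(x)=\operatorname{Re}\sum_{\xi\in\mathcal H\cap\Xi}a_x(\xi)\big(\varphi_l(\xi)-\tilde\varphi_l(\xi)\big)g_l(\xi).$$

**Step 5:** The VPP evaluates (1) for each run and announces the median as the price. The SRs report their demands at that price, and the VPP halves the search interval for $x$. Steps 4–5 repeat as in Lemma 1.

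### B. Prediction in each iteration

The following compression result is the core of the scheme.

**Proposition 2.** From $Y_1,\dots,Y_L$ the VPP can build a dictionary of $O(m^3)$ bits that has both of the following properties with probability at least $1-1/M$.

1. $|\varphi(\xi)|\le M^{-6}$ for $\xi\notin\Xi$.
2. The SRs can send sketches of total length $O(m^{11}Lk)$ that define functions $\tilde\varphi_l$ on $\Xi$. Given the dictionary, these functions are independent, and for each $\xi\in\Xi$,
$$\mathbb E\tilde\varphi_l(\xi)=\varphi_l(\xi),\qquad\sum_l\mathbb E|\tilde\varphi_l(\xi)-\varphi_l(\xi)|^2\le\frac1{Lk}.$$

The proof is in Appendix C. Each SR writes $\varphi_l$ as a linear part, described by a few dictionary coefficients, plus a remainder that it samples. The remainders of *all* SRs together have only polylogarithmic mass.

The surrogate used in Step 5 is zero outside $\Xi$, and on $\Xi$ it is
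$$T=\prod_l\tilde\varphi_l+\sum_l(\varphi_l-\tilde\varphi_l)\,g_l.\tag{2}$$
The VPP can evaluate (1) with this $T$. The probe values give $T(\xi_i)$, and $\sum_lF_l(x)$ supplies the only unknown part of the second sum.

**Proposition 3.** For a dictionary satisfying Proposition 2 and every $\xi$, the error $\mathbb E|T(\xi)-\varphi(\xi)|^2$ is at most

- (a) $2/(Lk)$ if $g_l=0$;
- (b) $2/(Lk^2)$ if $g_l$ is as in Step 3;
- (c) $3/(Lk)^2$ if $g_l=\prod_{j\ne l}\tilde\varphi_j$.

The proof is in Appendix D. Variant (c) requires the VPP to forward all sketches to all SRs, which adds nothing to the uplink.

### C. Convergence and communication cost

The algorithm stops after $O(m)$ iterations for all utilities allowed by A3.

**Theorem 2.** Under A1–A3,
$$B^{dis}=\tilde\Theta\Big(L+L\,(L\epsilon)^{-1/(3+2s)}\Big),\qquad B^{dis}_\uparrow=\tilde\Theta\Big(L+L\,(L^2\epsilon)^{-1/(3+2s)}\Big).$$
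The first is attained by variant (b) and the second by variant (c). The lower bounds contain no logarithmic factors, and hold even for public, identical quadratic utilities.

The upper bounds are proved in Appendix D and the lower bounds in Appendix G.

### D. Comparison: centralized vs decentralized

Table I summarizes Theorems 1 and 2.

**Table I. Average bits per SR, up to logarithmic factors**

| Scheme | Price with a jump | Price with kinks only |
|---|---|---|
| Centralized | $\epsilon^{-1/2}$ | $\epsilon^{-1/4}$ |
| Decentralized, traffic | $1+(L\epsilon)^{-1/3}$ | $1+(L\epsilon)^{-1/5}$ |
| Decentralized, uplink | $1+(L^2\epsilon)^{-1/3}$ | $1+(L^2\epsilon)^{-1/5}$ |

With polylogarithmically many bits per SR on average, the decentralized scheme achieves a total loss of $1/L$. A centralized scheme needs order $\sqrt L$ or $L^{1/4}$ bits per SR for the same loss.

The VPP may also want the whole distribution function $F_S$ of the total output. The Lévy distance $d(\hat F,F_S)$ is the infimum of all $d>0$ such that $F_S(y-d)-d\le\hat F(y)\le F_S(y+d)+d$ for every $y$.

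**Theorem 3.** Assume A1, and let $\delta$ be at most a small absolute constant. Guaranteeing $\mathbb E\,d(\hat F,F_S)^2\le\delta^2$ takes $\tilde\Theta(L+\sqrt L/\delta)$ bits with a decentralized scheme and $\tilde\Theta(L/\delta)$ bits with a centralized one. This holds for both traffic and uplink, and the tilde hides powers of $\log(L/\delta)$.

The proof is in Appendix H. Thus the quantiles of a sum cost the same order as those of a union [5].

**Remark:** Theorems 1–3 also hold if the outputs are independent only conditionally on one of a fixed number of weather states with public probabilities. Run the estimator once per state and average the results. The lower bounds apply because A1 is a special case.

## V. Illustrative Example

Take two SRs with outputs in $\{0,\frac13,\frac23,1\}$. Each prediction is either $(\frac13,0,\frac12,\frac16)$ or $(\frac16,\frac12,0,\frac13)$. Both have mean $\frac12$ and variance $\frac5{36}$.

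Let $\lambda(y)=y+\mathbb 1[y\ge0]$ and $x=\frac76$. The expected price is $\frac{26}{36}$ if the two predictions agree and $\frac{31}{36}$ if they differ. So it is neither determined by means and variances nor a sum of local terms. The lower bounds place $k$ copies of this pattern side by side.

## VI. Conclusion

For independent bounded outputs and a fixed increasing piecewise linear price, the communication needed for a nearly efficient schedule has been determined up to logarithmic factors. The exponents depend only on whether the price has a jump, only kinks, or no breakpoint. Whenever there is a breakpoint, decentralized provision is polynomially cheaper than one upload.

These are worst-case asymptotic results. The logarithmic factors are large and have not been optimized, and no numerical performance is claimed. General spatial dependence, several periods or connection points, and strategic reporting remain open.

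## Appendix

### A. Proof of Lemma 1

Round the marginal utilities $n[U_l(y+1/n)-U_l(y)]$ down to multiples of $1/n$. This preserves concavity. All possible prices are $O(L)$, so rounding outputs, demands and utilities changes every surplus, and the maximum surplus, by $O(L^2/n)$. We work with the rounded problem.

Let $V(x)$ be the largest total utility at total demand $x$. It is obtained by selecting the largest marginal utilities across SRs, so it is concave. Put $\Psi(x)=V(x)-\mathbb EC(x-S)$.

Start with the search interval $[-L\bar D,L\bar D]$, and query its grid midpoint $x$. Clip the answer to $[\lambda(-R),\lambda(R)]$ and round it to a grid value $p$. Then $|p-\Lambda(x)|\le\delta':=\delta+1/n$. Each SR reports a maximizer of $U_l(D_l)-pD_l$, and the sum $X$ of these reports maximizes $V(y)-py$.

Suppose $X\ge x$. Concavity gives $V(y)-V(x)\le p(y-x)$ for $y\le x$. Since $C$ is $\alpha$-strongly convex, every $y\le x$ satisfies
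$$\Psi(y)-\Psi(x)\le\delta'|y-x|-\tfrac\alpha2(y-x)^2\le\frac{\delta'^2}{2\alpha}.$$
In this case make $x$ the left endpoint. If $X<x$, the same bound holds for $y\ge x$, and $x$ becomes the right endpoint.

After $O(m)$ steps the endpoints are adjacent. The left endpoint $x$ then satisfies $\Psi(x)\ge\max\Psi-\delta'^2/(2\alpha)-O(L/n)$.

To allocate $x$, bisect over the levels of marginal utility. At each level the SRs report how many of their increments lie above it. This finds the threshold level, and the VPP divides the ties arbitrarily. Both searches use $O(Lm^2)$ bits.

The failure event has probability at most $1/M$ and loss $O(L^2)$. The expected loss is therefore at most $\delta^2/\alpha+O(L^2/n)$, which proves the lemma for large $c_1$. ∎

### B. Proofs of Lemma 2 and Proposition 1

Extend $\lambda$ from $[-R,R]$ to a function $f$ of period $4R$ by $f(2R-y)=f(y)$. Define
$$a(\xi)=\frac1M\sum_{y\in G}f(y)\chi_\xi(y)=O(L).$$
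Since $x-S\in[-R,R]$, Fourier inversion gives the formula for $\Lambda$.

Write $f=f_0+f_1$. Here $f_0$ is a step function of total variation $O(1)$, which is zero when $s=1$. The function $f_1$ is continuous and piecewise linear, and its slope has total variation $O(1)$. On $G$, the first differences of $f_0$ have $\ell_1$ norm $O(1)$, and the second differences of $f_1$ have $\ell_1$ norm $O(1/n)$.

For $\xi=\pi\nu/(2R)$ we have $|e^{\mathrm i\xi/n}-1|\ge4|\nu|/M$. The coefficients of $f_0$ and $f_1$ are therefore $O(1/|\nu|)$ and $O(R/\nu^2)$. Summing over $|\nu|>2Rk/\pi$ gives $O(m)$ and $O(1/k)$, respectively. This bounds $A$.

For the local moments, split $[0,1]$ into $k$ equal cells, and write $W_l=(i+\zeta)/k$ in cell $i$, with $\zeta\in[0,1]$. The SR sends $\mathbb E[\zeta^q\mathbb 1_{\text{cell }i}]$ for all $i$ and all $q<q_0=O(m)$, each to $O(m)$ bits. For $|\xi|\le k$, the Taylor expansion of $e^{-\mathrm i\xi\zeta/k}$ with $q_0$ terms has error at most $1/q_0!$. This proves Lemma 2.

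For Proposition 1, condition on $T$. The bracket in (1) then has mean $\Lambda(x)$ and variance at most $\frac Ak\sum_{\xi\in\mathcal H}|a(\xi)|\,|\varphi(\xi)-T(\xi)|^2$. Take the expectation over $T$. ∎

### C. Proof of Proposition 2

**1) Locating the relevant frequencies.** Let $W_l'$ be an independent copy of $W_l$, and put
$$Q(\xi)=\sum_l\mathbb E|\chi_\xi(W_l-W_l')-1|^2=2\sum_l\big(1-|\varphi_l(\xi)|^2\big).$$
Then $|\varphi|\le e^{-Q/4}$. With $\tau=24\ln M$, the VPP computes
$$\Xi_0=\Big\{\xi:\sum_l|\chi_\xi(Y_l)-1|^2\le2\tau\Big\}.$$
The summands are independent and lie in $[0,4]$, and their sum has mean $Q(\xi)$. By the Chernoff bounds, a frequency with $Q\le\tau$ is omitted with probability at most $e^{-\tau/12}=M^{-2}$. A frequency with $Q>4\tau$ is included with probability at most $e^{-\tau/8}$. So with probability at least $1-1/M$,
$$\{Q\le\tau\}\subseteq\Xi_0\subseteq\{Q\le4\tau\}.$$
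Fix an outcome for which this holds.

**2) Building the dictionary.** Define $\|y\|=\max_{\xi\in\Xi_0}|\chi_\xi(y)-1|$, and let $r_q=2^{1-q}$ for $q=0,\dots,m$. The *span* of a subset of $G$ is the set of its combinations with coefficients in $\{-1,0,1\}$.

Build $\Gamma_q$ greedily. While some $y$ with $\|y\|\le r_q$ lies outside the span of $\Gamma_q$, add it. The subset sums of $\Gamma_q$ are distinct, since a coincidence would put an element in the span of earlier ones. Hence $2^{|\Gamma_q|}\le M$.

The dictionary is $(\Gamma_0,\dots,\Gamma_m)$, which takes $O(m^3)$ bits. From it alone, each SR can compute
$$r(y)=\min\{r_q:y\in\operatorname{span}\Gamma_q\},\qquad \Xi=\{\xi:|\chi_\xi(\gamma)-1|\le r_q\text{ for all }q\text{ and }\gamma\in\Gamma_q\}.$$
The span of $\Gamma_0$ is $G$, and $r(y)\le\max(2\|y\|,r_m)$. Since $\Xi\supseteq\Xi_0$, outside $\Xi$ we have $|\varphi|\le e^{-\tau/4}=M^{-6}$. This is property 1.

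**3) Bounding the total mass.** The frequencies form a group under addition modulo $2\pi n$. By Minkowski's inequality, $\rho=\sqrt{Q/(4\tau)}$ is subadditive on this group. Also $\rho(0)=0$, and $\rho\le1$ on $\Xi_0$.

Let $P$ be the probability distribution on frequencies proportional to $e^{-\rho}$. For $\xi\in\Xi_0$ and every frequency $\zeta$,
$$P(\zeta)\le eP(\zeta+\xi),\qquad|\chi_\xi(y)-1|\le|\chi_{\zeta+\xi}(y)-1|+|\chi_\zeta(y)-1|.$$
Square the second inequality, average over $\zeta\sim P$, and use the first. This gives
$$\|y\|^2\le2(e+1)\sum_\zeta P(\zeta)\,|\chi_\zeta(y)-1|^2 .$$
The normalizing constant of $P$ is at least 1, so $P(\rho>t)\le Me^{-t}$. Integration gives $\mathbb E_P\rho^2\le(\ln M+2)^2$. Hence
$$\sum_l\mathbb E\|W_l-W_l'\|^2\le8\,\mathbb E_PQ\le32\tau(\ln M+2)^2 .$$

SR $l$ chooses a center $c_l\in G$ minimizing $t_l=\mathbb E\,r(W_l-c_l)^2$. Then $t_l\le\mathbb E\,r(W_l-W_l')^2$. Since $Lr_m^2\le1$,
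$$\sum_lt_l\le\bar t:=128\tau(\ln M+2)^2+1=O(m^3).\tag{C.1}$$

**4) Forming the sketch.** For each $y\in G$, fix a public representation $y=\gamma_1+\dots+\gamma_d$ with $d\le m$ and $\gamma_i\in\pm\Gamma_q$, where $r_q=r(y)$. Define the remainder
$$E_y(\xi)=\chi_\xi(y)-1-\sum_{i}\big(\chi_\xi(\gamma_i)-1\big)=\sum_i\big(\chi_\xi(\gamma_i)-1\big)\big(\chi_\xi(\gamma_1+\dots+\gamma_{i-1})-1\big).$$
On $\Xi$, the last expression gives $|E_y|\le m^2r(y)^2/2$. Taking expectations with $y=W_l-c_l$,
$$\varphi_l(\xi)=\chi_\xi(c_l)\Big[1+\sum_\gamma b_{l\gamma}\big(\chi_\xi(\gamma)-1\big)+\mathbb E\,E_{W_l-c_l}(\xi)\Big].\tag{C.2}$$
Here $\gamma$ runs over the at most $2m(m+1)$ signed dictionary elements, and $b_{l\gamma}\in[0,m]$ is the expected number of occurrences of $\gamma$.

SR $l$ sends $c_l$. It also sends each $b_{l\gamma}$, rounded independently and without bias to a multiple of $M^{-2}$. Over all SRs, this rounding adds variance at most $2m(m+1)LM^{-4}\le1/(2Lk)$, because $Lk\le M$.

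Put $N=m^4\bar tLk$ and $n_l=\lceil Nt_l\rceil$. SR $l$ sends $n_l$ independent samples. Each sample equals $y$ with probability $N\Pr[W_l-c_l=y]\,r(y)^2/n_l$, and is blank otherwise. The last term of (C.2) is estimated by
$$\frac1N\sum_{\text{nonblank samples }y}\frac{E_y(\xi)}{r(y)^2}.$$
This estimate is unbiased, and its variance on $\Xi$ is at most $m^4t_l/(4N)$. By (C.1), these variances sum to at most $1/(4Lk)$.

Substituting both estimates into (C.2) defines $\tilde\varphi_l$. There are at most $L+N\bar t=O(m^{10}Lk)$ samples in total, each of $O(m)$ bits. This is property 2. ∎

### D. Proof of Proposition 3 and the upper bounds in Theorems 1 and 2

Outside $\Xi$ the squared error is at most $M^{-12}\le(Lk)^{-2}$. Now fix $\xi\in\Xi$, and put $z_l=\tilde\varphi_l-\varphi_l$ and $v=1/(Lk)$. For $\mathcal S\subseteq\{1,\dots,L\}$ let
$$Z_{\mathcal S}=\prod_{l\in\mathcal S}z_l\prod_{j\notin\mathcal S}\varphi_j .$$
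The $z_l$ are independent and centered, so the $Z_{\mathcal S}$ are orthogonal. Moreover,
$$\prod_l\tilde\varphi_l=\sum_{\mathcal S}Z_{\mathcal S},\qquad\sum_{|\mathcal S|=d}\mathbb E|Z_{\mathcal S}|^2\le\frac{v^d}{d!}.$$

(a) Here $T-\varphi=\sum_{\mathcal S\ne\emptyset}Z_{\mathcal S}$, so the error is at most $e^v-1\le2v$.

(b) Here
$$T-\varphi=\sum_lz_l\Big(\prod_{j\ne l}\varphi_j-g_l\Big)+\sum_{|\mathcal S|\ge2}Z_{\mathcal S}.$$
The scenarios are independent of the $z_l$, so these terms are still orthogonal. Each bracket has mean square at most $1/k$. The error is at most $v/k+v^2\le2/(Lk^2)$.

(c) Here $\sum_lz_lg_l=\sum_{\mathcal S}|\mathcal S|Z_{\mathcal S}$, so $T-\varphi=\sum_{|\mathcal S|\ge2}(1-|\mathcal S|)Z_{\mathcal S}$. The error is at most $\sum_{d\ge2}(d-1)^2v^d/d!\le v^2e^v\le3v^2$. This proves Proposition 3.

By Lemma 2 and Proposition 1, the mean square error of (1) is $O(m^2)$ times
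$$k^{-2-2s},\qquad L^{-1}k^{-3-2s},\qquad L^{-2}k^{-3-2s}\tag{D.1}$$
for the centralized scheme, variant (b) and variant (c), respectively.

It remains to bound the message lengths and the failure probability. The SRs first report the sizes $n_l$. A run is abandoned, and returns 0, if their sum exceeds $L+N\bar t$.

For a good dictionary, each $\tilde\varphi_l(\xi)$ and $g_l(\xi)$ with $\xi\in\Xi$ has second moment at most $e$. By Markov's inequality, all of them are at most $M^2$ in modulus, except with probability $6/M^2$. On this event, sending each real number with $O(m)$ bits changes (1) by at most $1/M$. Off this event, overlong numbers are truncated.

For fixed $x$, Chebyshev's inequality now shows that with probability at least $3/4$, a run is accurate to four times the root mean square bound, plus $1/M$. The median of $O(m)$ runs fails with probability at most $M^{-2}$. The random choices do not depend on $x$, so a union bound over $x$ gives the hypothesis of Lemma 1.

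The total cost is $\tilde O(Lk)$, counting only the uplink in variant (c). Choose the least $k\ge1$ for which the applicable term in (D.1) is at most $c\epsilon/m^2$, with $c$ a small constant. This $k$ is at most $n$ when $\epsilon\le\epsilon_0$, and it gives the stated upper bounds. ∎

### E. Tools for the lower bounds

We draw the predictions at random. Except in Appendix F, we fix the random string so that the average loss is at most $\epsilon$. The letter $c$ denotes positive constants, and information is measured in bits.

**Transcripts.** Let $\Pi_l$ be the transcript of link $l$, and let $\Pi$ be the VPP's whole view. The inputs consistent with $\Pi$ form a product set whose $l$th factor depends only on $\Pi_l$. Independent inputs therefore remain independent given $\Pi$, and the conditional law of input $l$ depends only on $\Pi_l$.

A random binary string of mean length $\ell$ has entropy at most $2\ell+1$. So traffic $B$ implies $\sum_lH(\Pi_l)\le2B+L$. The replies determine the view, so uplink $B$ implies $H(\Pi)\le2B+1$. For independent inputs $\sigma_l$, the latter gives
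$$\sum_lI(\sigma_l;\Pi)\le2B+1.\tag{E.1}$$

**Lemma 3.** Let $\sigma,\sigma'$ each be uniform on $[-1,1]^k$, and let $\Pi$ be discrete. Let $\Sigma,\Sigma'$ be their covariance matrices given $\Pi$, and let $I,I'$ be their mutual informations with $\Pi$. For a permutation matrix $\mathbf P=\mathbf P^\top$ and $c_0=2/(\pi e)$,
$$\mathbb E\operatorname{tr}\Sigma\ge c_0k\,4^{-I/k},\qquad\mathbb E\operatorname{tr}(\Sigma\mathbf P\Sigma'\mathbf P)\ge c_0^2k\,4^{-(I+I')/k}.$$

*Proof.* A Gaussian maximizes differential entropy for a given covariance [11]. Hence $k-I\le\frac12\mathbb E\log_2((2\pi e)^k\det\Sigma)$, that is,
$$\mathbb E\log_2(\det\Sigma)^{1/k}\ge\log_2c_0-2I/k .$$
The same holds for $\Sigma'$. Both matrices in the lemma have nonnegative eigenvalues, so each has trace at least $k\det^{1/k}$. Apply Jensen's inequality. ∎

**Utilities.** We use $U_l(D_l)=tD_l-uLD_l^2/2$ with constants $u>0$ and $t=O(1)$. Define $\Psi$ as in Appendix A, now without rounding, so that
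$$\Psi(x)=tx-ux^2/2-\mathbb EC(x-S).$$
If $x^*$ maximizes $\Psi$, a schedule with total demand $X$ has loss at least $\frac\alpha2(X-x^*)^2$.

**The uplink is at least $L$.** Let the outputs be deterministic, with values drawn independently and uniformly from $[0,1]$. Take $u=1$ and $t=\lambda(0)$. Then $x^*$ is an increasing function of $S$ with slope in $[\alpha/(1+\alpha),1]$, and $0\le x^*\le L$.

If the uplink is less than $L$, some SR is silent in every view. Its output remains uniform given the view and the other outputs. So $x^*$ has conditional variance at least $c$, which is impossible for $\epsilon\le\epsilon_0$.

**Test predictions.** Choose a breakpoint $\theta$ with jump $J$ and slope change $K$, taking $J>0$ when $s=0$. Near $\theta$, the price is an affine function plus $\Delta(y-\theta)$, where
$$\Delta(y)=(J+Ky)\,\mathbb 1[y\ge0].$$
Set $u=2(J+\bar\alpha)$. Choose $b\in(0,\frac12)$ so that no other breakpoint differs from $\theta$ by an integer multiple of $b$. Then choose $w\in(0,b)$ so small that:

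- for each integer $d\ge0$ with $d\ne2$, the interval $\theta+(2-d)b+[-dw,w]$ contains no breakpoint;
- $\theta$ is the only breakpoint in $\theta+[-2w,w]$;
- $|K|w\le J$ if $s=0$.

This is possible because, for all large $d$, the first interval lies to the left of every breakpoint.

Put $h=w/(4k)$ and $(\omega_0,\omega_1,\omega_2,\omega_3)=(1,-3,3,-1)$. This vector annihilates polynomials of degree at most two. Let $\eta\le\frac13$ be a small positive constant. For $\sigma\in[-1,1]^k$, define $\nu_\sigma$ by
$$\nu_\sigma\big(\{b+(4i+q)h\}\big)=\frac{1+\eta\sigma_i\omega_q}{4k},\qquad0\le i<k,\quad0\le q\le3 .$$
This is a distribution on $[b,b+w)$ whose mean does not depend on $\sigma$.

**Lemma 4.** Let $\mathcal I=[x_0-h/20,x_0+h/20]$ be an interval of feasible total demands. Suppose that on $\mathcal I$,
$$\Psi'(x)=-u_0(x-x_0)-\kappa(x)Z .$$
Here $x_0$, $u_0\in[\alpha,u+\bar\alpha]$ and the affine function $\kappa$ are known, $|\kappa|=\Theta(\kappa_*)$ on $\mathcal I$, and $|\kappa Z|<\alpha h/20$. Then a schedule with expected loss at most $\epsilon$ yields an estimate of $Z$ with mean square error $O(\epsilon/\kappa_*^2)$.

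*Proof.* The derivative changes sign on $\mathcal I$, so $x^*\in\mathcal I$. Thus $Z=\Phi(x^*)$, where $\Phi(x)=-u_0(x-x_0)/\kappa(x)$. On $\mathcal I$,
$$\Phi'(x)=-u_0\kappa(x_0)/\kappa(x)^2=O(1/\kappa_*).$$
Apply $\Phi$ to the projection of the scheduled total demand onto $\mathcal I$. ∎

### F. Proof of the lower bound in Theorem 1

Fix an SR $l$, and give it the prediction $\nu_\sigma$ with $\sigma$ uniform on $[-1,1]^k$. Put $y_i=\theta+b+(4i+\frac12)h$, and let $\Lambda_0(y)=\mathbb E\lambda(y-W_l)$ for $\sigma=0$.

Suppose $|y-y_i|\le h/20$. On every block $i'\ne i$ of $\nu_\sigma$, the price $\lambda(y-W_l)$ is affine in $W_l$, so the perturbation has no effect. In block $i$, only $q=0$ activates $\Delta$. Therefore
$$\mathbb E\lambda(y-W_l)=\Lambda_0(y)+\frac{\eta}{4k}\big(J+K(y-y_i+h/2)\big)\sigma_i .$$
The function $\Lambda_0$ is affine on this interval, and the coefficient of $\sigma_i$ has modulus $\Theta(k^{-1-s})$.

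Set $t=uy_{k-1}+\Lambda_0(y_{k-1})$. In instance $i$, give a second SR the deterministic output
$$o_i=\big(t-uy_i-\Lambda_0(y_i)\big)/u,$$
and give the remaining SRs output zero. Then $0\le o_i\le w+(J+\bar\alpha w)/u\le1$. For small $\eta$, Lemma 4 applies with $x_0=y_i+o_i$ and $Z=\sigma_i$.

The upload of SR $l$ is the same in all $k$ instances, and nothing else that the VPP receives carries information about $\sigma$. So this upload and the random string determine every $\sigma_i$ with mean square error $O(k^{2+2s}\epsilon)$.

Take $k=\lfloor c\,\epsilon^{-1/(2+2s)}\rfloor$, with $c$ so small that this error is at most $c_0/4$. Apply Lemma 3 for each value of the random string, and then Jensen's inequality. The upload must carry at least $k$ bits of information about $\sigma$. It is prefix-free, so its mean length is at least $k$.

This holds for every $l$. Now give all SRs independent random test predictions at once. Each upload depends only on the SR's own prediction and the random string, so the mean total length is at least $Lk$. ∎

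### G. Proof of the lower bounds in Theorem 2

Let $B$ be the traffic or uplink of a scheme. We know that $B\ge L$, so $k=\lceil B/L\rceil\le2B/L$.

Draw $\sigma_1,\dots,\sigma_L$ independently and uniformly from $[-1,1]^k$. The prediction of SR $l$ is as follows. With probability $p_l$ it is *active* and its output has law $\nu_{\sigma_l}$; otherwise its output is zero. Put $x_0=\theta+2b+(4k-\frac12)h$, and let $|x-x_0|\le h/20$.

**1) Computing the price.** If $d\ne2$ SRs are active, then $\lambda$ is affine on the range of $x-S$ by the choice of $w$. The conditional expected price then does not depend on the $\sigma_l$.

Suppose exactly $l$ and $j$ are active, at atoms numbered $\iota,\iota'\in\{0,\dots,4k-1\}$. Only the term
$$\Delta\big(x-x_0+(4k-\tfrac12-\iota-\iota')h\big)$$
can produce a dependence on $\sigma_l$ or $\sigma_j$. Its sum over $\iota'$ is a polynomial of degree at most two in $\iota$. So all terms linear in $\sigma_l$ vanish, and likewise for $\sigma_j$.

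The coefficient of $\sigma_{l,i}\sigma_{j,i'}$ is
$$\frac{\eta^2}{16k^2}\sum_{q=0}^6(\omega*\omega)_q\,\Delta\Big(x-x_0+\big(4(k-i-i')-\tfrac12-q\big)h\Big),$$
where $\omega*\omega=(1,-6,15,-20,15,-6,1)$. If $i+i'\ge k$, all arguments are negative and the sum vanishes. If $i+i'\le k-2$, all are positive, so $\Delta$ is affine on them and the sum again vanishes. If $i+i'=k-1$, exactly the terms $q\le3$ survive, and the coefficient is
$$\kappa(x)=\frac{\eta^2}{16k^2}\big[-10J+K\big(h-10(x-x_0)\big)\big].$$
In both cases $s=0$ and $s=1$, we have $|\kappa|=\Theta(k^{-2-s})$.

Let $\mathbf P$ reverse the coordinates, and let $p_{lj}$ be the probability that exactly $l$ and $j$ are active. We have shown that
$$\Lambda(x)=\Lambda_0(x)+\kappa(x)Z,\qquad Z=\sum_{l<j}p_{lj}\,\sigma_l^\top\mathbf P\sigma_j .$$
Here $\Lambda_0$ is the expected price when all $\sigma_l=0$, and it is affine on the interval with slope in $[\alpha,\bar\alpha]$.

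Set $t=ux_0+\Lambda_0(x_0)$. This is $O(1)$, because both choices of $p_l$ below give $\mathbb ES\le2$. Since $|Z|\le k$, we have $|\kappa Z|=O(\eta^2/k)<\alpha h/20$ for small $\eta$. Lemma 4 gives
$$\epsilon\ge c\,k^{-4-2s}\,\mathbb E\operatorname{Var}(Z\mid\Pi).\tag{G.1}$$

**2) Traffic.** Take $p_1=1$ and $p_l=1/L$ for $l\ge2$. Then $p_{1l}\ge1/(eL)$, and all other $p_{lj}$ vanish. Let $\Sigma_l=\operatorname{Cov}(\sigma_l\mid\Pi_l)$. By conditional independence,
$$\operatorname{Var}(Z\mid\Pi,\sigma_1)=\sum_{l\ge2}p_{1l}^2\,\sigma_1^\top\mathbf P\Sigma_l\mathbf P\sigma_1 .$$
In the $l$th term, condition on $\Pi_l$ alone and use $\mathbb E[\sigma_1\sigma_1^\top\mid\Pi_l]\succeq\operatorname{Cov}(\sigma_1\mid\Pi_l)$. Both $\sigma_1$ and $\sigma_l$ have mutual information at most $H(\Pi_l)$ with $\Pi_l$. Lemma 3 yields
$$\mathbb E\operatorname{Var}(Z\mid\Pi)\ge\mathbb E\operatorname{Var}(Z\mid\Pi,\sigma_1)\ge\frac{ck}{L^2}\sum_{l\ge2}16^{-H(\Pi_l)/k}.$$
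We have $\sum_lH(\Pi_l)\le3Lk\le6(L-1)k$. By Jensen's inequality, the right side is at least $ck/L$. So (G.1) gives $\epsilon\ge cL^{-1}k^{-3-2s}$.

**3) Uplink.** Take $p_l=1/L$ for all $l$, so that $p_{lj}\ge1/(eL^2)$. Given $\Pi$, center each $\sigma_l$. The resulting bilinear terms of $Z$ are orthogonal to each other and to the linear terms. With $\Sigma_l=\operatorname{Cov}(\sigma_l\mid\Pi)$, this gives
$$\operatorname{Var}(Z\mid\Pi)\ge\sum_{l<j}p_{lj}^2\operatorname{tr}(\Sigma_l\mathbf P\Sigma_j\mathbf P).$$
By (E.1), the average of $I(\sigma_l;\Pi)+I(\sigma_j;\Pi)$ over pairs is at most $6k$. Lemma 3 and Jensen's inequality give $\mathbb E\operatorname{Var}(Z\mid\Pi)\ge ck/L^2$. So (G.1) gives $\epsilon\ge cL^{-2}k^{-3-2s}$.

Solving each bound for $k$, and using $B\ge\max(L,Lk/2)$, proves both lower bounds. ∎

### H. Proof of Theorem 3

**Upper bounds.** Take $n=\lceil c_1L/\delta^2\rceil$ and $\bar D=1$, and replace $\lambda$ by $\mathbb 1[y\ge0]$, so that $\Lambda=F_S$. The proof of Lemma 2 applies with $s=0$.

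The centralized estimate has mean square error $O(m^2/k^2)$. Variant (a) needs no corrections $F_l$ and has mean square error $O(m^2/(Lk^2))$. Take $k=\tilde O(1/\delta)$ and $k=\tilde O(1+1/(\delta\sqrt L))$, respectively.

As in Appendix D, medians give error at most $\delta/4$ at all grid points, except with probability $1/M$. Taking the running maximum and clipping to $[0,1]$ preserves this bound. Set $\hat F=0$ below $0$ and $\hat F=1$ from $L$ on, and keep it constant between grid points. Rounding the outputs adds at most $L/n$ to the Lévy distance. For large $c_1$, the mean square distance is at most $\delta^2$.

**Lower bounds.** First take deterministic outputs with independent uniform values. If $d(\hat F,F_S)<\frac14$, a median of $\hat F$ is within $\frac14$ of $S$. With a silent SR this has probability at most $\frac12$. So the uplink is at least $L$ for small $\delta$.

Next use the predictions of Appendix G with $b=w=\eta=\frac13$, and put $y_i=b+(4i+\frac12)h$. Two active SRs already produce at least $\frac23>y_i$. Hence
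$$F_S(y_i)=F_0(y_i)+\frac{\eta}{4k}\sum_l\bar p_l\,\sigma_{l,i},$$
where $F_0$ corresponds to all $\sigma_l=0$, and $\bar p_l$ is the probability that only SR $l$ is active.

Clip $\hat F(y_i)$ to within $\eta/(4k)$ of $F_0(y_i)$, and write $d=d(\hat F,F_S)$. The function $F_S$ is constant on $(y_i-h/2,y_i+h/2)$, so the error is at most $d$ when $d<h/2$. Otherwise it is at most $\eta/(2k)=2h\le4d$. Each $F_S(y_i)$ is therefore estimated with mean square error at most $16\delta^2$.

For a decentralized scheme with uplink $B$, take $p_l=1/L$ and $k=\lceil B/L\rceil$. Then $\bar p_l\ge1/(eL)$. Sum over $i$, and use conditional independence, Lemma 3 and (E.1):
$$16k\delta^2\ge\frac{c}{k^2L^2}\sum_l\mathbb E\operatorname{tr}\operatorname{Cov}(\sigma_l\mid\Pi)\ge\frac{c}{kL}.$$
Thus $B\ge Lk/2\ge c\sqrt L/\delta$.

For a centralized scheme, take $p_l=1$ for one SR and $p_j=0$ for the others. Its upload then determines each $\sigma_{l,i}$ with mean square error $O(k^2\delta^2)$. The last two paragraphs of Appendix F, with $k=\lfloor c/\delta\rfloor$, give an uplink of at least $cL/\delta$. ∎
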